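# Empirical Bayes Estimators That Are Exactly Bayes: A Line-Segment Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju, Wang, He, Wahlberg and Hjalmarsson recently showed that the empirical Bayes (EB) estimator tuned by marginal likelihood has a Bayes counterpart with the same excess mean squared error. This paper asks when the counterpart can be exact at a fixed sample size, if both the prior and the tuning rule may be chosen freely. For linear regression with Gaussian weighting families, the answer is geometric: data-dependent tuning can be generalized Bayes, and can be admissible, if and only if the set of smoother matrices contains a line segment. This criterion is proved for every compact family of commuting smoothers. Under a rank condition on the kernel, it is also proved for every regression matrix when there are at most three hyper-parameters. For any number of hyper-parameters, a similar condition excludes exact tuning for almost every regression matrix. In particular, for the tuned-correlated kernel and impulse responses of order at least nine, every nontrivial tuning rule is inadmissible, whatever the input.

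## I. Introduction

An EB estimator selects a weighting function (prior) from a family by using the data, and then reports the corresponding posterior mean. For Gaussian families, this is kernel-based regularization [2], [3]. The selection may use marginal likelihood, unbiased risk estimation, cross-validation, or any other rule.

Ju et al. [1] connected this procedure with Bayes estimation. They proved that the upper envelope of the family, used as a fixed weighting function, reproduces the excess mean squared error (XMSE) of marginal likelihood tuning. This agreement is asymptotic. It raises the question whether a better tuning rule and a better weighting function could make the two estimators identical. The question matters because only generalized Bayes estimators can be admissible [4].

The closest earlier work is that of Berger and Srinivasan [5]. They gave necessary conditions for estimators in a prescribed class, including adaptive ridge rules, to be nearly generalized Bayes. More recently, the plug-in rule based on the nonparametric maximum likelihood estimator was shown to be inadmissible in Gaussian [6] and Poisson [7] models. In the other direction, the hierarchical priors of [8], [9] give Bayes estimators that have the form of adaptive ridge rules. These results concern rules of a given form. Here the kernel family is given, and all measurable rules are allowed.

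The contributions are the following.

1. For commuting smoothers, we show that exact tuning is possible if and only if the smoothers contain a line segment. No smoothness of the family is needed.
2. We prove the same criterion for arbitrary regression matrices and up to three hyper-parameters, under a rank condition on the kernel alone.
3. For any number of hyper-parameters, we show that such a condition excludes exact tuning for almost every regression matrix.
4. For three standard kernels, we find all regression matrices that permit exact tuning.

The proofs continue the level sets of the tuning rule into complex space and show that they have no focal points. Using the absence of focal points to force straightness is an idea from the theory of developable varieties [10], [11].

Section II states the problem. Section III treats sufficiency and commuting smoothers, Section IV treats general regression matrices, and Section V concludes. All proofs are in the Appendix.

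**Notation.** A segment always has distinct endpoints. Transposition involves no complex conjugation. For a matrix function $P(\eta)$ and a real or complex vector $v$, we write $P_v=\sum_i v_i\partial_iP$ and $P_{vv}=\sum_{i,j}v_iv_j\partial_i\partial_jP$. The adjugate is denoted $\operatorname{adj}$.

## II. Preliminaries and Problem Statement

Consider $Y=\Phi\theta+E$, where $Y\in\mathbb R^N$ and $\theta\in\mathbb R^n$. The weighting family is $\mathcal N(0,P(\eta))$ with $\eta\in\mathcal D_\eta\subset\mathbb R^k$. The following assumption holds throughout.

**Assumption 1.**

1. The matrix $\Phi$ is deterministic and has rank $n$.
2. The noise satisfies $E\sim\mathcal N(0,\sigma^2I_N)$, with $\sigma^2>0$ known.
3. The set $\mathcal D_\eta$ is compact or open, and $P(\eta)\succeq0$ is continuous.

### A. Tuned estimators and Bayes estimators

Let $\hat\theta^{\rm ML}$ be the least-squares estimator, and put
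$$V=\sigma^2(\Phi^\top\Phi)^{-1},\qquad S(\eta)=P(\eta)+V,\qquad z=V^{-1/2}\hat\theta^{\rm ML}.$$
The posterior mean for a fixed $\eta$ is
$$\hat\theta^{\rm EB}(\eta)=V^{1/2}A(\eta)z,\qquad A(\eta)=I-V^{1/2}S(\eta)^{-1}V^{1/2}. \tag{1}$$
We call $A(\eta)$ a *smoother* and write $\mathcal A=\{A(\eta):\eta\in\mathcal D_\eta\}$. Each smoother satisfies $0\preceq A\prec I$.

A *tuning rule* is any measurable function $\hat\eta(Y)\in\mathcal D_\eta$. It is *trivial* if $\hat\theta^{\rm EB}(\hat\eta)=\hat\theta^{\rm EB}(\eta_0)$ almost everywhere for some fixed $\eta_0\in\mathcal D_\eta$.

Let $\Pi$ be a nonzero, possibly infinite, weighting measure on $\mu=V^{-1/2}\theta$. The associated generalized Bayes estimator is
$$\hat\theta^{\rm Bayes}=V^{1/2}\nabla\psi(z),\qquad \psi=\log M,\qquad M(z)=\int e^{z^\top\mu-\|\mu\|_2^2/2}\,\Pi(d\mu). \tag{2}$$
Here $M$ is required to be finite on $\mathbb R^n$, so it extends to an entire function on $\mathbb C^n$.

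### B. Motivation and problem statement

A tuning rule is *exact* if $\hat\theta^{\rm EB}(\hat\eta)=\hat\theta^{\rm Bayes}$ almost everywhere for some $\Pi$. It is *admissible* if no estimator has mean squared error at most that of $\hat\theta^{\rm EB}(\hat\eta)$ for all $\theta$ and smaller for some $\theta$.

**Lemma 1.** *Every admissible tuning rule is exact.*

When $\mathcal D_\eta$ is compact and $P\succ0$, the envelope weighting function of [1] is bounded by a multiple of a Gaussian density. Its Bayes estimator is therefore admissible. We ask whether tuning can achieve the same property. Consider three statements:

- **(a)** A nontrivial admissible tuning rule exists.
- **(b)** A nontrivial exact tuning rule exists.
- **(c)** The set $\mathcal A$ contains a segment.

By (1), statement (c) says that the marginal precision matrices $S(\eta)^{-1}$ contain a segment. Lemma 1 gives (a)⇒(b). The problem is to determine when all three statements are equivalent.

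## III. Existence of Exact Tuning Rules

### A. A sufficient condition

**Lemma 2.** *Statement (c) implies statement (a).*

This direction is the familiar one. Mixing priors along a segment of smoothers keeps the posterior mean on that segment, as in [8], [9]. The rest of the paper concerns (b)⇒(c).

### B. A converse to the envelope identity

The construction in [1] rests on an envelope identity: at a stationary hyper-parameter, a plug-in gradient is the gradient of a single function. This identity has a local converse.

**Lemma 3.** *Let $\tau$ be a smooth submersion with connected fibers from an open subset of $\mathbb R^n$ onto $\Omega\subset\mathbb R^r$. Let $\psi(x)$ and $\ell(x,t)$ be smooth. Suppose that, at $t=\tau(x)$, we have $\nabla\psi=\nabla_x\ell$ and the matrix $J=\nabla^2_{xt}\ell$ has rank $r$.*

*Then there is a smooth function $h(t)$ with the following property. Put $L=\ell-h$ and $H=\nabla^2_{tt}L$. At $t=\tau(x)$, the matrix $H$ is invertible and*
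$$\psi=L,\qquad \nabla_tL=0,\qquad \nabla^2\psi=\nabla_{xx}^2\ell-JH^{-1}J^\top. \tag{3}$$

Up to terms free of $\eta$, the log marginal likelihood is $\frac12z^\top Az+\frac12\log\det(I-A)$. Thus, where Lemma 3 applies, an exact rule is a stationary point of a penalized marginal likelihood over the hyper-parameters that it visits. The theorems below show that no penalty works in the absence of a segment.

### C. Commuting smoothers

**Theorem 1.** *Suppose that the matrices in $\mathcal A$ commute. If (b) holds, then the closure of $\mathcal A$ contains a segment. In particular, (a), (b) and (c) are equivalent when $\mathcal D_\eta$ is compact.*

Theorem 1 covers every family of spectral filters and every Gaussian sequence model with diagonal kernels. There is no restriction on $n$ or $k$. Its conclusion cannot be strengthened to say that an exact rule ranges over a convex set of smoothers.

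**Example 1.** Let $n=5$, $V=I$ and $u_i=z_i^2/2$. Put $x=Bu$, where $B$ is invertible with positive entries. Let
$$f=x_1x_4^2+x_2x_4x_5+x_3x_5^2,$$
which is Perazzo's classical cubic with vanishing Hessian. As a function of $z$, it is a positive definite form of degree six.

There is a polynomial $w$ with $\mathbb E\,w(z/2+\zeta/\sqrt2)=f$, where $\zeta\sim\mathcal N(0,I)$. Its leading form is positive definite. Hence $(1+\epsilon w(\theta))e^{-\|\theta\|_2^2/2}$ is a proper weighting function for small $\epsilon>0$. It gives $M\propto e^{\|z\|_2^2/4}(1+\epsilon f)$, so its Bayes estimator is $\operatorname{diag}(a)z$ with
$$a=\tfrac12\mathbf 1+B^\top y,\qquad y=\frac{\epsilon\nabla_xf}{1+\epsilon f}.$$
Since $y=O(\epsilon^{1/3})$ uniformly in $z$, these are valid smoothers for small $\epsilon$. The range of $y$ lies on the cone $y_1y_3=y_2^2$. It lies in no hyperplane, because $1+\epsilon f$ and the five partial derivatives of $f$ are linearly independent.

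## IV. Exact Tuning for General Regression Matrices

Without commutativity, the estimate $Az$ may carry too little information about $A$. Some further hypothesis is then necessary.

**Example 2.** Let $n=2$ and $V=I$. Let $\mathcal A$ be the Frobenius sphere of radius $1/4$ about $I/2$ in the symmetric matrices. It contains no segment.

A mixture of two priors from this family has posterior mean $\bar A(z)z$, where $\bar A(z)$ lies inside the sphere. Adding a suitable positive multiple of $z^\perp(z^\perp)^\top$, with $z^\perp\perp z$, moves $\bar A(z)$ onto the sphere without changing the estimate. Thus (a) holds and (c) fails.

We exclude this behavior by requiring the hyper-parameters to act on many directions.

**Assumption 2.** The kernel $P$ is real-analytic on an open set containing $\mathcal D_\eta$. Moreover, $\operatorname{rank}P_v(\eta)\ge d$ for all $\eta\in\mathcal D_\eta$ and all nonzero $v\in\mathbb C^k$.

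This assumption does not involve $\Phi$.

### A. Main results

**Theorem 2.** *Let Assumption 2 hold with $(k,d)$ equal to $(1,3)$, $(2,7)$ or $(3,41)$. Then (a), (b) and (c) are equivalent for every $\Phi$.*

**Theorem 3.** *Let $k$ be arbitrary, and let Assumption 2 hold with $d=5k$. Then, for Lebesgue-almost every $\Phi$, every exact tuning rule is trivial. For these $\Phi$, every nontrivial tuning rule is inadmissible.*

The values of $d$ are not claimed to be optimal.

### B. Case study: DI, TC and DC kernels

The diagonal-correlated (DC) kernel [3] is
$$[P(\eta)]_{ij}=c\,\alpha^{(i+j)/2}\beta^{|i-j|},\qquad c>0,\quad 0<\alpha<1,\quad |\beta|<1. \tag{4}$$
Setting $\beta=\sqrt\alpha$ gives the tuned-correlated (TC) kernel. Setting $\beta=0$ gives the diagonal (DI) kernel. Let $\mathcal D_\eta$ be a product of nondegenerate intervals, either all open or all compact.

**Corollary 2.1.** *Consider the TC or DI kernel with $n\ge9$, or the DC kernel with $n\ge43$.*

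1. *Statements (a) and (b) hold if and only if $\Phi^\top\Phi$ is proportional to $P(\eta)^{-1}$ for some $\eta\in\mathcal D_\eta$.*
2. *If $\Phi$ is lower triangular and Toeplitz, as in impulse response estimation from rest, then a tuning rule is admissible if and only if it is trivial.*

**Remark 1.** Item 2 covers the TC experiments of [1], where $n=20$. In that setting, the XMSE correspondence cannot be turned into a nontrivial identity. Smoothing the hyper-parameter estimate, penalizing it, or replacing it by a posterior mean does not help, since each modification is another tuning rule.

## V. Conclusion

For the families treated here, data-dependent tuning can be exactly Bayes only when the smoothers contain a segment, and one segment suffices for admissibility. The DI, TC and DC kernels contain no such segment in impulse response estimation. There, an estimator that is both adaptive and admissible must leave the plug-in class.

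The results assume a known noise variance. They establish that a dominating estimator exists, but neither construct it nor bound its gain. The criterion also remains open for noncommuting families with $k\ge4$ on the exceptional null set of Theorem 3.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* A tuned estimator has finite risk because $\|A\|_2\le1$. If it is admissible, the Rao–Blackwell theorem makes it almost everywhere a function of $z\sim\mathcal N(\mu,I)$. Brown's theorem [4, Theorem 3.1.1] states that an admissible estimator of $\mu$, under a positive definite quadratic loss, equals $\nabla\log M$ almost everywhere for some $M$ as in (2). ∎

*Lemma 2.* Let the segment have endpoints $A_i=A(\eta_i)$, $i=0,1$. The equal mixture of the two priors has posterior mean
$$V^{1/2}[A_0+w(z)(A_1-A_0)]z,\qquad w(z)=\big[1+\kappa e^{-z^\top(A_1-A_0)z/2}\big]^{-1},$$
with $\kappa>0$. This estimator is nonlinear. It is admissible, being the unique Bayes estimator for a proper prior with finite Bayes risk. The bracketed matrix lies in $\mathcal A$. Since $A(\cdot)$ is continuous on a $\sigma$-compact set, it has a Borel right inverse, which supplies the tuning rule. ∎

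*Lemma 3.* The function $\ell(x,\tau(x))-\psi(x)$ has differential $(\nabla_t\ell)^\top d\tau$. It is therefore of the form $h\circ\tau$, with $\nabla h=\nabla_t\ell$. This gives the first two identities in (3). Differentiating the second gives $J^\top+H\,D\tau=0$, so $H$ has rank $r$. The third follows from $\nabla^2\psi=\nabla_{xx}^2\ell+J\,D\tau$. ∎

### B. Auxiliary results

By (1), (2) and Fubini's theorem, an exact rule satisfies
$$\nabla\psi(z)\in\mathcal Az\quad\text{for almost every }z. \tag{5}$$
If $\nabla\psi=A(\eta_0)z$ on an open set, then analyticity makes the rule trivial.

We use the following *identity principle*. Let $F\subset\mathbb C^n$ be an irreducible algebraic variety. Suppose that its smooth locus contains a real submanifold of $\mathbb R^n$ of dimension $\dim_{\mathbb C}F$. A function holomorphic near $F$ that vanishes on this submanifold vanishes on $F$. Indeed, the submanifold is totally real of maximal dimension, and the smooth locus is connected and dense.

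The next lemma is a real, local form of the classical linearity of contact loci in projective duality.

**Lemma 4.** *Let $\gamma:\Omega\to\mathbb R^m$ be a smooth immersion, where $\Omega\subset\mathbb R^r$ is open and $r\ge1$. Suppose that $[\xi^\top\partial_i\partial_j\gamma(t)]_{ij}$ is singular for every $t$ and every normal vector $\xi$ at $t$. Then $\gamma(\Omega)$ contains a segment.*

*Proof.* The pairs $(t,\xi)$ form a manifold of dimension $m$. A vector $(v,0)$ is tangent to it exactly when $v$ is in the kernel of the stated matrix. Hence the projection to $\xi$ has maximal rank $s<m$.

Restrict to a small open set where the rank is $s$. There the image is an $s$-dimensional manifold $\Xi$, and the fibers are connected of dimension $m-s$. The function $\xi^\top\gamma(t)$ has differential $\gamma(t)^\top d\xi$, so it descends to $\Xi$. Consequently, the restriction of $\gamma(t)^\top$ to $T_\xi\Xi$ is constant on the fiber over $\xi$.

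Thus $\gamma$ immerses this fiber into an affine space of dimension $m-s\ge1$. The image is open in that space. ∎

**Lemma 5.** *Let $q=(q_1,\dots,q_r)$ be quadratic forms on $\mathbb C^m$ whose nontrivial linear combinations have rank at least $d$. Fix $p\in\mathbb C^r$, and put*
$$C=\{q=0\},\qquad F=\{q=p\},\qquad R=\mathbb C[z]/(q).$$
*The set $\Sigma$ on which $Dq$ has rank below $r$ satisfies $\dim\Sigma\le m-d+r-1$. Moreover:*

1. *If $d\ge2r-1$, then $F\neq\emptyset$. The top-degree part of every element of the ideal $(q-p)$ belongs to $(q)$.*
2. *If $d\ge2r+1$, then $(q)$ and $(q-p)$ are prime, and $\dim C=\dim F=m-r$. Every polynomial without zeros on $F$ is constant on $F$.*
3. *If $d\ge2r+3$, then $R$ is a unique factorization domain.*

*Proof.* The set $\Sigma$ is a union, indexed by $\mathbb P^{r-1}$, of kernels of dimension at most $m-d$. This gives the dimension bound. Outside $\Sigma$, both $C$ and $F$ are smooth of dimension $m-r$.

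1\) The bound gives $\dim C\le m-r$, so $q$ is a regular sequence. Suppose that the top-degree terms in $\sum_jg_j(q_j-p_j)$ cancel. The corresponding parts of the $g_j$ are then $\sum_lc_{jl}q_l$ with $c$ antisymmetric. Subtracting $\sum_lc_{jl}(q_l-p_l)$ from each $g_j$ lowers the maximal degree and preserves the sum. Repeating proves the claim on top-degree parts. In particular, $1\notin(q-p)$, so $F\ne\emptyset$.

2\) The complete intersection $R$ is singular only in codimension at least $d-2r+1\ge2$. It is normal by Serre's criterion, and it is a domain because the cone $C$ is connected. By item 1, $R$ is the associated graded ring of $\mathbb C[z]/(q-p)$. The latter is therefore a domain in which degrees add, so its units are constants. By the Nullstellensatz, a polynomial without zeros on $F$ is a unit.

3\) The singular locus now has codimension at least four. Grothendieck's theorem [12, Exposé XI, Corollary 3.14] states that a local complete intersection that is factorial in codimension at most three is factorial. It applies at the vertex of $C$. The normal graded domain $R$ has the same divisor class group as this localization [13, Corollary 10.3]. ∎

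### C. Proof of Theorem 1

Rotate coordinates so that all smoothers are diagonal. By (5) and continuity, $|\partial_i\psi|\le|z_i|$ on $\mathbb R^n$. Hence $\partial_iM/z_i$ is entire, and
$$a_i(z)=\frac{\partial_iM(z)}{z_iM(z)}$$
is holomorphic wherever $M\ne0$. The matrix $\operatorname{diag}a(z)$ belongs to $\mathcal A$ for almost every real $z$, and to its closure for every real $z$. Since the rule is nontrivial, $a$ is nonconstant.

On the positive orthant, use coordinates $u=\chi(z)$, where $\chi(z)_i=z_i^2/2$. Then $\nabla_u\psi=a$. On a small open set, $a$ has constant rank $r\ge1$. There we may write $a=\gamma\circ\tau$, where $\gamma$ is an embedding and $\tau$ is a submersion with connected fibers.

Apply Lemma 3 with $\ell(u,t)=\gamma(t)^\top u$, and fix $t$. The matrix $J=D\gamma(t)$ is constant, and $H(u)$ is affine in $u$. The fiber $\tau^{-1}(t)$ is open in the real part of the affine space
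$$\Lambda=\{u\in\mathbb C^n:J^\top u=\nabla h(t)\}.$$
The matrix $G(u)=-JH(u)^{-1}J^\top$ is rational on $\Lambda$. We show that it is polynomial.

Choose $z^*$ in the positive orthant with $\tau(\chi(z^*))=t$. Since $\chi$ is locally biholomorphic at $z^*$, exactly one irreducible component $F$ of $\chi^{-1}(\Lambda)$ passes through $z^*$. Since $\chi$ is a finite map, $\chi(F)=\Lambda$. At real points of $F$ near $z^*$, (3) gives
$$M(z)=e^{L(\chi(z),t)},\qquad \partial_ja_i(z)=z_jG_{ij}(\chi(z)).$$
The identity principle extends the first equation to $F$. Hence $M$ has no zeros on $F$, and $a$ is holomorphic near $F$. The second equation, multiplied by $\det H$, then also extends to $F$.

It follows that $2u_jG_{ij}(u)^2=(\partial_ja_i(z))^2$ wherever $\det H\neq0$. Since $\chi$ is proper, the rational function $u_jG_{ij}^2$ is bounded on bounded subsets of $\Lambda$. It is therefore a polynomial. So the square of the reduced denominator of $G_{ij}$ divides $u_j$. As $u_j$ is a nonzero affine function on $\Lambda$, this denominator is constant.

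Because $J$ has a constant left inverse, $H^{-1}$ is also polynomial on $\Lambda$. Thus $\det H$ is constant there. For real $\xi$ with $J^\top\xi=0$, the coefficient of $s^r$ in $\det H(u+s\xi)$ gives
$$\det[\xi^\top\partial_i\partial_j\gamma(t)]=0.$$
This holds for every $t$, so Lemma 4 yields a segment in the closure of $\mathcal A$. Lemmas 1 and 2 give the stated equivalence. ∎

### D. A determinant identity for Theorems 2 and 3

Assume (b) and Assumption 2 with $d\ge2k+1$. Since
$$A_v=V^{1/2}S^{-1}P_vS^{-1}V^{1/2},$$
the rank bound also holds for $A_v$.

*a) An analytic branch of the rule.* Let
$$\Gamma=\{(z,\eta)\in\mathbb R^n\times\mathcal D_\eta:\nabla\psi(z)=A(\eta)z\}.$$
Let $Z_0$ consist of those $z$ for which $A_v(\eta)z=0$ for some $\eta\in\mathcal D_\eta$ and some real unit vector $v$. Choosing $d$ independent rows locally shows that $Z_0$ is covered by countably many smooth images of manifolds of dimension $2k-1+n-d<n$. Hence $Z_0$ is null.

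Near a point of $\Gamma$ with $z\notin Z_0$, we can solve $k$ of the defining equations for $\eta$. So this part of $\Gamma$ is covered by countably many graphs of analytic maps $g:B\to\mathbb R^k$, where each $B$ is a ball. Along these graphs, $\eta\mapsto A(\eta)z$ has rank $k$. Put $E_g=\{z\in B:(z,g(z))\in\Gamma\}$.

If $\mathcal D_\eta$ is open, take $g(B)\subset\mathcal D_\eta$. By (5), some $E_g$ has positive measure, and then $E_g=B$ by analyticity.

If $\mathcal D_\eta$ is compact, the projection of $\Gamma$ is closed and hence equals $\mathbb R^n$. The set $Z_0$ is closed and null, and each $E_g$ is closed in its ball. By Baire's theorem, some $E_g$ has an interior point.

In both cases, $\nabla\psi=A(g(z))z$ on a ball, with $g$ analytic and valued in $\mathcal D_\eta$. The map $g$ is nonconstant because the rule is nontrivial. After shrinking, write $g=\iota\circ\tau$, where $\iota$ is an embedding and $\tau$ is a submersion of rank $1\le r\le k$ with connected fibers.

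Set $\gamma(t)=A(\iota(t))$, and apply Lemma 3 with $\ell=\frac12z^\top\gamma(t)z$.

*b) Continuation along a fiber.* Fix $t$ and put
$$q_i(z)=\tfrac12z^\top\partial_i\gamma\,z,\qquad Q_{ij}(z)=\tfrac12z^\top\partial_i\partial_j\gamma\,z,\qquad p=\nabla h(t).$$
Then $J=Dq^\top$ and $H=Q-\nabla^2h(t)$. Use the notation of Lemma 5. The real fiber $\tau^{-1}(t)$ has dimension $n-r$ and lies in $F\setminus\Sigma$.

By (3) and the identity principle, $M=e^L$ on $F$. Therefore
$$\nabla^2\psi=\nabla^2M/M-\nabla M\nabla M^\top/M^2$$
is holomorphic near $F$. Applying the principle again gives
$$J\operatorname{adj}(H)J^\top=\det(H)\,\big(\gamma(t)-\nabla^2\psi\big)\quad\text{on }F.$$

Near any point of $F\setminus\Sigma$, the matrix $J$ has a continuous left inverse. So $H^{-1}$, which exists on a dense subset of $F$, is bounded near that point. Hence $\det H\neq0$ there.

The zeros of $\det H$ on $F$ thus lie in $F\cap\Sigma$, which has codimension at least two in $F$. A nonempty zero set of one polynomial has codimension at most one, so there are no zeros. Items 2 and 1 of Lemma 5 now give
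$$\det H=\kappa\ne0\ \text{ on }F,\qquad \det Q=0\ \text{ in }R, \tag{6}$$
where $\kappa$ is a constant.

### E. Proof of Theorem 2

By Lemmas 1 and 2, only (b)⇒(c) remains. We claim that, for every $t$, there is a constant nonzero $v\in\mathbb C^r$ with $Qv=0$ in $R$.

This claim suffices. It says that each $\sum_jv_j\partial_i\partial_j\gamma$ is a complex combination of the $\partial_l\gamma$. Hence $[\operatorname{Tr}(\xi\,\partial_i\partial_j\gamma)]$ is singular for every normal matrix $\xi$, and Lemma 4 gives a segment in $\mathcal A$.

By (6), the rank of $Q$ over the fraction field of $R$ is less than $r\le3$. If the rank is zero, the claim is immediate. This includes the case $r=1$.

*a) Rank one.* Here $r\ge2$ and $d\ge2r+3$. Unique factorization gives $Q=g\,ww^\top$, where $g\in R$ and the entries of $w\in R^r$ are coprime. Factors of homogeneous elements of $R$ are homogeneous. So either $w$ is constant, or we may take $g=1$ and $w$ linear.

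The claim follows whenever the entries of $w$ are linearly dependent over $\mathbb C$. Otherwise they are independent linear forms, and $H=H_1+ww^\top$ on $F$ for a constant symmetric $H_1$. Then (6) reads
$$\kappa=\det H_1+w^\top\operatorname{adj}(H_1)w\quad\text{on }F.$$
By Lemma 5, the last quadratic form is a combination of the $q_i$. Its rank is at most $r<d$, so it is zero. Thus $\operatorname{adj}H_1=0$, which gives $\det H_1=0$ and $\kappa=0$. This is a contradiction.

*b) Rank two.* Here $r=3$ and $d=41$. Let $C^\circ$ be the subset of $C\setminus\Sigma$ on which $Q$ has rank two. It is a connected complex manifold, dense in $C$. We show that the holomorphic map $y\mapsto\ker Q(y)\in\mathbb P^2$ is constant on $C^\circ$.

Fix $y\in C^\circ$ and $y'\in C\cap T_yC$. Then $\mathcal E=\operatorname{span}\{y,y'\}$ lies in $C$. Impose the conditions $z^\top Be=0$ for all $e\in\mathcal E$ and all nine matrices $B=\partial_i\gamma,\ \partial_i\partial_j\gamma$. They define a subspace of codimension at most 18.

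Restriction to a hyperplane lowers the rank of a quadratic form by at most two. On this subspace, the rank bound is therefore at least $41-36=5$. By item 1 of Lemma 5, the subspace contains a point $z_0\in F$. Consequently,
$$z_0+\mathcal E\subset F,\qquad H(z_0+e)=H_0+Q(e),\qquad H_0=H(z_0).$$
By (6), $\det(H_0+s^2Q(e))=\kappa$ for all $s$. Hence $U=H_0^{-1}Q(e)$ is nilpotent for every $e\in\mathcal E$.

Parametrize the conic $v^\top H_0v=0$ by a quadratic map $v(x)$ with $x\in\mathbb C^2$. Put
$$f(e,x)=v(x)^\top Q(e)v(x).$$
This polynomial has degree two in $e$ and degree four in $x$.

Suppose that $Q(e)$ has rank two. Then $U$ has a Jordan basis $U^2b,Ub,b$, and it is self-adjoint for $H_0$. Nondegeneracy gives $b^\top H_0U^2b\ne0$. After replacing $b$ by a suitable combination of $b,Ub,U^2b$, we may assume that
$$b^\top H_0U^2b=1,\qquad b^\top H_0Ub=b^\top H_0b=0.$$
In coordinates $(a_0,a_1,a_2)$ for this basis, the forms $H_0$ and $Q(e)$ are $2a_0a_2+a_1^2$ and $2a_1a_2$. On the conic $(1,s,-s^2/2)$, the second form equals $-s^3$. Thus $f(e,\cdot)$ has a triple root at $\ker Q(e)$ and one other root, which is simple.

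Factor $f$ in $\mathbb C[e,x]$. For generic $e$, its distinct irreducible factors involving $x$ have simple and mutually distinct roots. The triple root therefore comes from a factor whose cube divides $f$. Since $f$ has degree two in $e$, this factor does not depend on $e$. So $\ker Q$ is constant on $\mathcal E\cap C^\circ$, and its derivative at $y$ in the direction $y'$ is zero.

These directions span $T_yC$. Indeed, the restrictions of $q$ to $T_yC$ have rank bound at least 35. By Lemma 5 they generate a prime ideal, and this ideal contains no nonzero linear form. Hence $\ker Q$ is constant on $C^\circ$, which proves the claim. ∎

### F. Proof of Theorem 3

Assume (b), and use Appendix D. On a small open subset of $C\setminus\Sigma$ where $Q$ has constant rank, choose a holomorphic vector $v(z)\in\ker Q(z)$ with one coordinate equal to one.

Differentiating $v^\top Qv=0$ gives $\dot z^\top\gamma_{vv}z=0$ whenever $J^\top\dot z=0$. So $\gamma_{vv}z$ lies in the range of $J$, and
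$$(\gamma_{vv}+\gamma_w)z=0$$
for a holomorphic $w(z)\in\mathbb C^r$.

The pair $(v,w)$ has $2r-1$ free coordinates. Some level set of this pair therefore has dimension at least $n-3r+1$. That level set lies in the kernel of one fixed matrix $\gamma_{vv}+\gamma_w$, whose rank is consequently at most $3r-1$.

By the chain rule and (1), there are thus $\eta\in\mathcal D_\eta$ and $v,w\in\mathbb C^k$, with $v\ne0$, such that
$$\operatorname{rank}\big(P_{vv}+P_w-2P_v(P+V)^{-1}P_v\big)\le3k-1. \tag{7}$$

Fix $(\eta,v,w)$, and choose $T\in\mathbb C^{n\times5k}$ so that $P_vT$ has rank $5k$. The affine map
$$X\mapsto T^\top(P_{vv}+P_w-2P_vXP_v)T$$
takes the complex symmetric matrices of order $n$ onto those of order $5k$. Among the latter, the matrices of rank at most $3k-1$ have codimension $(k+1)(2k+1)>5k$. Hence the real $X=(P+V)^{-1}$ satisfying (7), and so also the corresponding $V$, lie in a set of real codimension greater than $5k$.

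Now let $(\eta,v,w)$ vary, with $\eta$ in an open set containing $\mathcal D_\eta$ on which the rank bound persists. These parameters have real dimension $5k$. So the real-analytic set of quadruples $(\eta,v,w,V)$ satisfying (7) and $P+V\succ0$ has dimension less than $n(n+1)/2$. Its projection to $V$ is null. Since $\Phi\mapsto\sigma^2(\Phi^\top\Phi)^{-1}$ is a submersion, the exceptional $\Phi$ also form a null set. Lemma 1 gives the last assertion. ∎

### G. Proof of Corollary 2.1

*a) Assumption 2 holds with $d=n-2$.* It suffices to treat (4), since TC and DI are immersed subfamilies. Derivatives of $P$ and $P^{-1}$ have equal rank. The matrix $P^{-1}$ is tridiagonal, with superdiagonal entries $-b\alpha^{-i-1/2}$ and interior diagonal entries $a\alpha^{-i}$, where
$$a=\frac{1+\beta^2}{c(1-\beta^2)},\qquad b=\frac{\beta}{c(1-\beta^2)}.$$
The two end diagonal entries are $a\alpha^{-i}/(1+\beta^2)$. The triple $(a,b,\alpha)$ is a system of local coordinates. In a nonzero complex direction, the superdiagonal and interior diagonal derivatives are nonzero multiples of
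$$\dot b-(i+\tfrac12)b\dot\alpha/\alpha\qquad\text{and}\qquad \dot a-ia\dot\alpha/\alpha.$$

If the first expression is not identically zero, it vanishes for at most one $i$. Deleting the first column and the last row leaves a triangular matrix of rank at least $n-2$.

Otherwise $\dot b=b\dot\alpha=0$, and the derivative is diagonal. If $\dot\alpha=0$, then $\dot a\ne0$ and all $n-2$ interior entries are nonzero. If $\dot\alpha\ne0$, then $\beta=\dot\beta=0$. The second expression then describes all $n$ diagonal entries, and at most one of them vanishes. Theorem 2 therefore applies.

*b) Determination of the segments.* Suppose that $(P(s)+V)^{-1}$ is a nonconstant affine function of $s$ near zero, with $P(s)$ in the family. Simultaneous diagonalization gives
$$P(s)+V=\sum_l\frac{x_lx_l^\top}{1+sb_l}$$
with real $x_l$ and $b_l$. So the entries of $P(s)$ are rational, and have only simple poles on the Riemann sphere.

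Suppose that $P_{11}$ has $m$ poles, and hence $m$ zeros counted with multiplicity. Its residues have equal signs at poles on the same side of the origin. There is therefore a real zero between any two consecutive poles on the same side. This gives at least $m-2$ distinct zeros, so no zero has order above three.

The functions $\alpha=P_{22}/P_{11}$ and $\omega=\beta\sqrt\alpha=P_{12}/P_{11}$ are rational, and
$$P_{nn}=P_{11}\alpha^{n-1},\qquad P_{1n}=P_{11}\omega^{n-1}.$$
A pole of $\alpha$ or $\omega$ would give an entry of $P$ a pole of order at least $n-4>1$. Both functions are thus constant, and $P(s)=c(s)K$ for a fixed $K$.

Let $\nu_i$ be the eigenvalues of $K^{-1}V$. Each $1/(c(s)+\nu_i)$ is affine and nonconstant, so $c(\infty)=-\nu_i$ for every $i$. Hence $V=\nu K$ for a scalar $\nu$. Conversely, if $V=\nu K$, then varying $c$ gives the segment $A=c(c+\nu)^{-1}I$. This proves item 1.

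*c) Toeplitz regression matrices.* The last column of $\Phi$ is a shifted truncation of the first, so $[\Phi^\top\Phi]_{nn}\le[\Phi^\top\Phi]_{11}$. In contrast,
$$[P^{-1}]_{nn}=\alpha^{1-n}[P^{-1}]_{11}>[P^{-1}]_{11}.$$
The two matrices cannot be proportional, so every nontrivial rule is inadmissible. A trivial rule gives the unique Bayes estimator for a proper Gaussian prior, and is admissible. ∎

## References

[1] Y. Ju, Y. Wang, J. He, B. Wahlberg, and H. Hjalmarsson. Bayes estimators with performance comparable to empirical Bayes estimators and improved local robustness. arXiv:2609.06696, 2026.

[2] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46:81–93, 2010.

[3] T. Chen, H. Ohlsson, and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes—Revisited. *Automatica*, 48:1525–1535, 2012.

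[4] L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42:855–903, 1971.

[5] J. O. Berger and C. Srinivasan. Generalized Bayes estimators in multivariate problems. *Ann. Statist.*, 6:783–801, 1978.

[6] N. Ignatiadis and S. Kankanala. Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115, 2026.

[7] N. Cannella, A. Teh, Y. Han, and Y. Polyanskiy. Universal priors: solving empirical Bayes via Bayesian inference and pretraining. arXiv:2602.15136, 2026.

[8] W. E. Strawderman. Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.*, 42:385–388, 1971.

[9] Y. Maruyama and W. E. Strawderman. A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.*, 33:1753–1770, 2005.

[10] M. A. Akivis and V. V. Goldberg. An affine analogue of the Hartman–Nirenberg cylinder theorem. arXiv:math/0009211, 2000.

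[11] J. Piontkowski. Developable varieties with all singularities at infinity. *Manuscripta Math.*, 106, 2001.

[12] A. Grothendieck. *Cohomologie locale des faisceaux cohérents et théorèmes de Lefschetz locaux et globaux (SGA 2)*. North-Holland, 1968.

[13] R. M. Fossum. *The Divisor Class Group of a Krull Domain*. Springer, 1973.
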